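# Universality in the Geometry of the Noise: One AdaGrad Method for Bregman, Euclidean and Mixed Variance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance-reduced methods for convex optimization come in two families. One bounds the variance of a stochastic gradient difference by the Bregman distance of the objective, and the other by the squared Euclidean distance. We show that one method with AdaGrad stepsizes serves both. More generally, it adapts to every concave bound $W$ in these two distances, without knowing $W$. It requires a bounded feasible set of known diameter $D$, and a fourth-moment condition that every uniformly sampled finite sum satisfies. For an $L$-smooth objective whose full gradient costs $n$ stochastic ones, it reaches expected accuracy $\epsilon$ at the cost
$$O\big(n\log\log n+\sqrt{LD^2/\epsilon}+nt\big),$$
where $t$ is the least positive integer with $W(\epsilon/t,D^2/t^3)\le nt\epsilon^2/D^2$. In high dimension, with samples drawn by the oracle, the last two terms are optimal for every $W$ whenever $t$ lies between an absolute constant and $\sqrt{LD^2/\epsilon}$. The main tool is a recursive bisection that places the SVRG snapshots close to the future iterates in both distances, with a constant-factor overhead.

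**Keywords:** convex optimization, universal algorithms, AdaGrad, SVRG, acceleration, nonconvex components, lower bounds

## 1 Introduction

**Motivation.** SVRG [11] estimates the gradient of a convex function $f$ at $x$ from an exact gradient at a snapshot $y$ and a stochastic gradient difference. Its speed depends on the variance $\operatorname{Var}(x,y)$ of this difference. Rodomanov, Jiang and Stich [18] isolated the condition
$$\operatorname{Var}(x,y)\le 2L_g[\beta(x,y)+\delta_g],\tag{1.1}$$
where $\beta$ is the Bregman distance of $f$. Their method UniFastSvrg adapts to $L_g$, to $\delta_g$ and to the smoothness constant $L_f$ of $f$. Condition (1.1) is what convex components provide. It underlies the $\sqrt{n/\epsilon}$ complexity of both tuned [2, 19] and adaptive [16] methods for sums of $n$ functions.

A second line of work assumes instead that
$$\operatorname{Var}(x,y)\le\Lambda^2\|x-y\|^2.\tag{1.2}$$
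This covers nonconvex components and second-order similarity. It gives complexities proportional to $n^{3/4}$, attained by methods that need to know $\Lambda$ [3, 14]. Both powers of $n$ are necessary: see [20] and, for linear-span methods, [21].

Adapting to the constants in (1.1) does not take care of (1.2). Suppose that $f$ is affine along a diameter of the feasible set on which (1.2) is tight. Then (1.1) forces $2L_g\delta_g\ge\Lambda^2D^2$, and the guarantee of UniFastSvrg drops to that of SGD. This suggests a question.

*Can a method adapt to the distance in which the noise is smooth, as well as to the constants?*

Running one method from each family is not enough, because the variance may be bounded only by the *sum* of the two right-hand sides. This already happens when the components are slightly nonconvex. The two families also place their snapshots in different locations, and neither location suits the sum (see Section 3). The usual remedy is to solve proximal subproblems to high accuracy [15], which requires the constants and costs logarithmic factors.

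**Contributions.** We answer the question affirmatively on bounded domains of known diameter.

1. In Section 3, we present the method BisectSvrg. It takes the same inputs as UniFastSvrg, but its epochs are arranged in a binary tree.
2. In Section 4, we prove its convergence rate when the variance is bounded by a Bregman term, plus a Euclidean term, plus a constant. The rate has no logarithmic factor. Adapting to the Euclidean term uses a fourth-moment condition, which is automatic for uniformly sampled finite sums and their mini-batches.
3. In Section 5, we extend the result to every concave bound in the two distances. For each such bound, we prove a lower bound in the model where the oracle draws the samples. It matches up to the additive term $n\log\log n$, unless the deterministic fast gradient method is already as good.
4. In Section 6, we apply the results to weakly convex and Hölder smooth components.

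To our knowledge, the last row of Table 1.1 is new even when all constants are known. We also know of no earlier adaptive method with the $n^{3/4}$ rate under (1.2). In both pure cases, the $L_f$ term improves on the methods in the table by a factor of $\sqrt n$.

**Table 1.1.** Number of component gradients for an $L_f$-smooth convex average of $n$ functions, in units of $D/\sqrt\epsilon$. Absolute constants and additive terms of order at most $n\log\log n$ are omitted. Katyusha X does not need a bounded domain.

| Method | Bound on $\operatorname{Var}(x,y)$ | Complexity | Must know |
|---|---|---|---|
| UniFastSvrg [18] | $2L_g\beta(x,y)$ | $\sqrt{nL_f}+\sqrt{nL_g}$ | $D$ |
| Katyusha X [3] | $\Lambda^2\lVert x-y\rVert^2$ | $\sqrt{nL_f}+n^{3/4}\sqrt\Lambda$ | $L_f,\Lambda$ |
| BisectSvrg (Thm. 4.1) | sum of the two | $\sqrt{L_f}+\sqrt{nL_g}+n^{3/4}\sqrt\Lambda$ | $D$ |

## 2 Preliminaries

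**Notation.** The norm $\|\cdot\|$ on $\mathbb R^d$ is Euclidean. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The expression $\log\log N$ is read as $1$ when $N<16$.

**Problem Formulation.** We consider the problem
$$F^*:=\min_{x\in\operatorname{dom}\psi}\,[F(x):=f(x)+\psi(x)].\tag{2.1}$$
Here $f:\mathbb R^d\to\mathbb R$ is convex, and $\psi$ is proper, closed and convex with a computable proximal mapping. We fix a solution $x^*$ and set $\Delta(x):=F(x)-F^*$. The first two assumptions are those of [18]; the first goes back to [7].

**Assumption 2.1.** There are $L_f,\delta_f\ge0$ and maps $\bar f,\bar g$ such that, for all $x,y\in\mathbb R^d$,
$$0\le\beta(x,y):=f(y)-\bar f(x)-\langle\bar g(x),y-x\rangle\le\tfrac{L_f}2\|x-y\|^2+\delta_f .$$

**Assumption 2.2.** We know $D>0$ such that $\|x-y\|\le D$ for all $x,y\in\operatorname{dom}\psi$.

A function is $(\nu,H)$-Hölder smooth, for $\nu\in[0,1]$, if $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ for all $x,y$. Such a convex $f$ satisfies Assumption 2.1 with $(\bar f,\bar g)=(f,\nabla f)$, any $\delta_f>0$, and (see [7, 18])
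$$L_f=H^{\frac2{1+\nu}}\,\delta_f^{-\frac{1-\nu}{1+\nu}}.\tag{2.2}$$

We have a stochastic gradient $g(x,\xi)$ with $\mathbb E_\xi\,g(x,\xi)=\bar g(x)$. A *cheap call* draws a fresh $\xi$, evaluates $g(\cdot,\xi)$ at two given points, and costs $1$. A *full call* evaluates $\bar g$ and costs $n$. Put
$$\zeta(x,y,\xi):=[g(x,\xi)-g(y,\xi)]-[\bar g(x)-\bar g(y)],\qquad \operatorname{Var}(x,y):=\mathbb E_\xi\|\zeta(x,y,\xi)\|^2 .$$

**Assumption 2.3.** There are $L_g,\Lambda,\sigma\ge0$ such that, for all $x,y\in\operatorname{dom}\psi$,
$$\operatorname{Var}(x,y)\le2L_g\beta(x,y)+\Lambda^2\|x-y\|^2+\sigma^2 .$$

The last assumption is used only when $\Lambda$ is positive and unknown.

**Assumption 2.4.** There is $\kappa\ge1$ such that $\mathbb E_\xi\|\zeta(x,y,\xi)\|^4\le\kappa\operatorname{Var}(x,y)^2$ for all $x,y\in\operatorname{dom}\psi$.

If $\xi$ is uniform on $n$ values, then $\|\zeta\|^2\le n\operatorname{Var}$, so $\kappa=n$ always works. For the average of $b$ independent samples, expanding the fourth power shows that $\kappa$ may be replaced by $\kappa/b+3$.

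## 3 Main Algorithm and Placement of Snapshots

We first describe the difficulty informally. By epoch $t$, an accelerated method moves about $D/t$ per epoch. Most of this move is momentum, and only a part of size about $D/t^{3/2}$ is unpredictable. (The same scale appears in acceleration with a ball oracle [5].)

Methods for (1.1) take the snapshot at the previous iterate. This point is close to the new iterates in the Bregman distance, but it is $D/t$ away. Methods for (1.2) take the snapshot at the extrapolated point. That point is only $D/t^{3/2}$ away, but $f$ may be much larger there.

We obtain the snapshot by *interpolation* between the current iterate and a point further ahead that is already good, so that convexity controls its function value. The point further ahead comes from an epoch of smaller weight, whose own snapshot is found in the same way. Points that are $2^j$ steps ahead are needed only once every $2^j$ steps, so the number of epochs merely doubles.

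All procedures share the parameters $N,D$ and the variables $v,\tilde v,e,M$, which persist between calls. An epoch receives a snapshot $z$ of weight $P$ and a base point $x$ of weight $Q$, and adds new weight $R$.

> **Algorithm 3.1** $\operatorname{Epoch}(z,x;P,Q,R)$
>
> 1. $\omega=R/N$, $\ B=P/2$, $\ y=z$, $\ G=\bar g(z)$.
> 2. **repeat** $N$ times:
> 3. $\quad v\leftarrow\operatorname{argmin}_u\big\{\langle\omega G+e,u\rangle+\omega\psi(u)+\frac M2\|u-v\|^2+\frac M{2N}\|u-\tilde v\|^2\big\}$.
> 4. $\quad B_+=B+\frac1N(\frac P2+Q+R)$, $\ y\leftarrow\frac1{B_+}\big[By+\frac1N(\frac P2z+Qx+Rv)\big]$, $\ B\leftarrow B_+$.
> 5. $\quad G_+=g(y,\xi)-g(z,\xi)+\bar g(z)$ for a fresh $\xi$.
> 6. $\quad e\leftarrow\omega(G_+-G)$, $\ G\leftarrow G_+$, $\ M\leftarrow\sqrt{M^2+\|e\|^2/D^2}$.
> 7. $\tilde v\leftarrow$ the average of the $N$ points computed in Line 3.
> 8. **return** $y$.

> **Algorithm 3.2** $\operatorname{Bisect}(j,x,z,A,A_+,\phi)$
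>
> 1. $\alpha=8^{-j}$, $\ a=A_+-A$.
> 2. **if** $j=0$, **return** $\operatorname{Epoch}(z,x;A_+,\phi A,\phi a)$.
> 3. $y=\operatorname{Epoch}(z,x;\alpha A_+,11\alpha A,11\alpha a)$.
> 4. $A'=\frac12(A+A_+)$, $\ z'=(Ax+A_+y)/(A+A_+)$.
> 5. $x'=\operatorname{Bisect}(j-1,x,z',A,A',\phi-15\alpha)$.
> 6. **return** $\operatorname{Bisect}(j-1,x',y,A',A_+,\phi-7\alpha)$.

> **Algorithm 3.3** $\operatorname{BisectSvrg}(x_0,N;D,M_0=0)$, where $x_0\in\operatorname{dom}\psi$
>
> 1. $v=\tilde v=x_0$, $\ e=0$, $\ M=M_0$, $\ A=N^{-2}$, $\ x=\operatorname{argmin}_u\{\langle\bar g(x_0),u\rangle+\psi(u)\}$.
> 2. **while** $A<15$ (warm-up): $\ x\leftarrow\operatorname{Epoch}(x,x;A,0,\sqrt A)$, $\ A\leftarrow A+\sqrt A$.
> 3. **for** $J=0,1,\dots$ (stage $J$): $\ x\leftarrow\operatorname{Bisect}(J,x,x,4^J,4^{J+1},11)$, $\ \hat x_J=x$.

Line 3 of Algorithm 3.1 is one proximal step. When $M=0$, any minimizer may be taken.

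The ingredients of a single epoch are known:

- querying the running average with an optimistic step [6, 12], here in the form of gradient extrapolation [10, 13];
- the pull of $y$ towards the snapshot [2], and the pull of $v$ towards its previous average [1];
- the AdaGrad rule on gradient differences, in the form used in [18].

The warm-up follows [19]. The new part is Algorithm 3.2, together with the analysis that it makes possible.

## 4 Mixed Variance Bound

**Theorem 4.1.** *Let Algorithm 3.3 be applied to (2.1) under Assumptions 2.1–2.3, with $N\ge1$ and $M_0\ge0$. Suppose that either*

*(a) Assumption 2.4 holds, or*

*(b) $M_0\ge\Lambda/\sqrt N$, in which case we put $\kappa=0$.*

*Then, for every $J\ge0$ and $t=2^J$,*
$$\mathbb E\,F(\hat x_J)-F^*\lesssim\Big(M_0+\frac{L_f}{N^2}+\frac{L_g}N+\frac{\Lambda\sqrt{N+\kappa}}N\Big)\frac{D^2}{t^2}+\frac{\sigma D}{\sqrt{Nt}}+Nt\,\delta_f .$$
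*Computing $\hat x_J$ takes at most $4t+O(\log\log N)$ epochs, each with one full call and $N$ cheap calls.*

The proof is in Appendix B. The absolute constant is large, and we have not tried to optimize it.

For a uniformly sampled finite sum with $\delta_f=0$, the choice $N=n$, $M_0=0$ gives
$$\mathbb E\,F(\hat x_J)-F^*\lesssim\frac{L_fD^2}{(nt)^2}+\frac{L_gD^2}{nt^2}+\frac{\Lambda D^2}{\sqrt n\,t^2}+\frac{\sigma D}{\sqrt{nt}} .$$
These are the rates of the fast gradient method, Katyusha, Katyusha X and SGD, each with its own constant.

Under (1.1), we have $\Lambda=0$, so case (b) applies with $M_0=0$ and no fourth moment is needed. Here $\sigma^2=2L_g\delta_g$, and hence $\sigma D/\sqrt{Nt}\le L_gD^2/(Nt^2)+t\delta_g$. For $\delta_f=0$, we therefore recover the guarantee of UniFastSvrg [18, Thm. 6.3], with the $L_f$ term smaller by a factor of $N$.

For a fixed $\delta_f>0$, the two guarantees are incomparable. Ours accumulates $\delta_f$ once per step, as the fast gradient method does, whereas UniFastSvrg accumulates it once per epoch.

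## 5 Arbitrary Concave Variance Bounds

In this section, $(\bar f,\bar g)=(f,\nabla f)$.

**Assumption 5.1.** There is a concave function $W:\mathbb R_+^2\to\mathbb R_+$ such that $\operatorname{Var}(x,y)\le W(\beta(x,y),\|x-y\|^2)$ for all $x,y\in\operatorname{dom}\psi$.

Being concave and nonnegative, $W$ is nondecreasing in each argument. Define
$$t_W(\epsilon):=\min\Big\{t\in\{1,2,\dots\}:\ W\Big(\frac\epsilon t,\frac{D^2}{t^3}\Big)\le\frac{nt\epsilon^2}{D^2}\Big\},\qquad k_f(\epsilon):=\sqrt{\frac{L_fD^2}\epsilon}.$$

**Theorem 5.2.** *Let $f$ be $L_f$-smooth, and let Assumptions 2.2, 2.4 and 5.1 hold with $\kappa\lesssim n$. For every $\epsilon>0$, Algorithm 3.3 with $N=n$ and $M_0=0$ reaches expected accuracy $\epsilon$ at the cost*
$$O\big(n\log\log n+k_f(\epsilon)+n\,t_W(\epsilon)\big).$$
*If instead $f$ is $(\nu,H_f)$-Hölder smooth, the same holds with $k_f(\epsilon)=(H_fD^{1+\nu}/\epsilon)^{2/(1+3\nu)}$.*

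The inequality defining $t_W$ is the classical SGD requirement, namely that the number of samples be at least the variance times $D^2/\epsilon^2$. The theorem says that the variance need only be measured between points at Bregman distance $\epsilon/t$ *and* Euclidean distance $D/t^{3/2}$. The next result shows that these are the right scales for every $W$.

**Theorem 5.3.** *Fix an integer $n\ge1$, a concave $W:\mathbb R_+^2\to\mathbb R_+$ and $L_f,D,\epsilon>0$ such that $t_\epsilon:=\min\{t_W(\epsilon),k_f(\epsilon)\}>1024$. Consider all problems, in any dimension, in which:*

- *$\psi$ is the indicator of a ball of diameter $D$;*
- *$f$ is convex and $L_f$-smooth;*
- *$\xi$ is uniform on $n$ values, and Assumption 5.1 holds.*

*Suppose that a randomized method makes cheap and full calls at feasible points, with total cost at most $K$, and has expected error at most $\epsilon$ on all these problems. Then*
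$$K\gtrsim k_f(\epsilon)+n\,t_\epsilon .$$
*This holds even if the method knows $W$ and $L_f$, and full calls also return $f(x)$.*

Both proofs are in Appendix C. In the range of Theorem 5.3, there are thus two cases. If $t_W\le k_f$, then BisectSvrg is optimal up to the additive term $n\log\log n$. Otherwise the stochastic oracle is of no use, and the deterministic fast gradient method, with cost $O(nk_f)$, is optimal.

The lower bound concerns the whole class defined by $W$. It does not cover methods that choose $\xi$ themselves.

## 6 Application to Finite Sums

**Example 6.1.** Let $f=\frac1n\sum_{i=1}^nf_i$ be convex and smooth or Hölder smooth, and let $g(x,i)=\nabla f_i(x)$ with $i$ uniform. Under Assumption 2.2, the same run of Algorithm 3.3 enjoys every applicable bound in Table 6.1.

**Table 6.1.** Cost in addition to $n\log\log n+k_f(\epsilon)$, up to absolute constants. Here $q$ stands for $\|x-y\|^2$, and $\mathcal H:=(HD^{1+\nu}/\epsilon)^{2/(1+3\nu)}$.

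| Components | $W(\beta,q)$ | Cost |
|---|---|---|
| convex, $L$-smooth | $2L\beta$ | $\sqrt{nL}\,D/\sqrt\epsilon$ |
| $f_i-f$ is $\Lambda$-smooth in mean square | $\Lambda^2q$ | $n^{3/4}\sqrt\Lambda\,D/\sqrt\epsilon$ |
| $L$-smooth, $\ell$-weakly convex, $\ell\le L$ | $4L\beta+2L\ell q$ | $\big(\sqrt{nL}+n^{3/4}(L\ell)^{1/4}\big)D/\sqrt\epsilon$ |
| convex, $(\nu,H)$-Hölder smooth | $4H^{\frac2{1+\nu}}\beta^{\frac{2\nu}{1+\nu}}$ | $n^{\frac{2\nu}{1+3\nu}}\mathcal H$ |
| $f_i-f$ is $(\nu,H)$-Hölder smooth in mean square | $H^2q^\nu$ | $n^{\frac{3\nu}{1+3\nu}}\mathcal H$ |

In rows 2 and 5, the bound $W$ is the definition of the class. For the other rows, we bound the variance by the second moment, apply Lemma A.1 to each component, and average.

- In row 3, we apply the lemma to the convex $2L$-smooth functions $f_i+\frac\ell2\|\cdot\|^2$. They have the same $\operatorname{Var}$ as the $f_i$.
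- In row 4, we use (2.2) and, after averaging, let the tolerance tend to $\beta(x,y)$.

Row 3 passes continuously from the $\sqrt n$ rate, for $\ell\le L/n$, to the $n^{3/4}$ rate at $\ell=L$. Katyusha X treats the complementary range $\ell\ge L$. Row 4 recovers the corresponding term in [18], and row 5 extends it to nonconvex components.

Finally, consider mini-batches of size $b\le n$, with $N=\lceil n/b\rceil$. Then $W$ is divided by $b$, and $\kappa\le N+3$. Counted in component gradients, the bounds in the table remain valid, and $k_f(\epsilon)$ is replaced by $b\,k_f(\epsilon)$.

## A Auxiliary Results

The first lemma is standard.

**Lemma A.1.** *Under Assumption 2.1, $\|\bar g(x)-\bar g(y)\|^2\le2L_f[\beta(x,y)+\delta_f]$ for all $x,y$.*

*Proof.* Since $\bar f(y)\le f(y)$, every $u\in\mathbb R^d$ satisfies
$$0\le\beta(x,u)\le\beta(x,y)+\langle\bar g(y)-\bar g(x),u-y\rangle+\tfrac{L_f}2\|u-y\|^2+\delta_f .$$
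Minimize the right-hand side in $u$. ∎

**Lemma A.2.** *Let $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2=V$ and $\mathbb E\|\zeta\|^4\le\kappa V^2$. For every fixed vector $c$ and every $U\in[0,V]$,*
$$U\le4\,\mathbb E\min\{\|c+\zeta\|^2,\,2\kappa U\}.$$

*Proof.* We may assume $V>0$. Let $\zeta'$ be an independent copy of $\zeta$, and let $Z=\|\zeta-\zeta'\|^2$. Then $\mathbb EZ=2V$ and $\mathbb EZ^2\le16\kappa V^2$. The inequality $\min\{Z,b\}\ge Z-Z^2/(4b)$ with $b=4\kappa V$ gives $\mathbb E\min\{Z,4\kappa V\}\ge V$.

Since $Z\le2\|c+\zeta\|^2+2\|c+\zeta'\|^2$ and $\min\{\cdot,b\}$ is subadditive, the claim follows for $U=V$. For smaller $U$, use $\min\{X,2\kappa U\}\ge\frac UV\min\{X,2\kappa V\}$, valid for $X\ge0$. ∎

## B Proof of Theorem 4.1

### B.1 Notation and Weights

Number the epochs up to the end of stage $J$ by $s=1,\dots,T$, in order of execution. Number all their steps by $k=1,\dots,K$, where $K=NT$. We write $k\in s$ if step $k$ belongs to epoch $s$.

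Epoch $s$ has snapshot $z_s$ and deterministic weights $P_s,Q_s,R_s$. For $k\in s$, put $\omega_k=R_s/N$. The values after step $k$ are $v_k,y_k,G_k,B_k,e_k,M_k$. The values of $y,G,B$ just before step $k$ are $y_k^-,G_k^-,B_k^-$. At the first step of an epoch, these are $z_s$, $\bar g(z_s)$ and $P_s/2$.

Let $\tilde v_s$ be the value of $\tilde v$ during epoch $s$, so that $\tilde v_{s+1}=\frac1N\sum_{k\in s}v_k$. An epoch with base point $x$ returns
$$y_{sN}=\frac{P_sz_s+Q_sx+R_s\tilde v_{s+1}}{P_s+Q_s+R_s}.\tag{B.1}$$
All iterates lie in $\operatorname{dom}\psi$. Define the nonnegative quantities
$$\eta_s^2:=\frac1N\sum_{k\in s}\|v_k-\tilde v_s\|^2,\qquad\mathcal D:=\frac12\sum_sM_{(s-1)N}\,\eta_s^2,$$
$$\mathcal B:=\sum_s\frac{P_s}2\sum_{k\in s}\Big[\beta(y_k,y_k^-)+\frac1N\beta(y_k,z_s)\Big],\qquad\mathcal E:=N\delta_f\sum_s(P_s+Q_s+R_s).$$

Each call of Bisect runs exactly one epoch itself, and we identify the call with that epoch $s$. Its *level* $j_s$ is its first argument, and its *children* are the calls in Lines 5 and 6. The epochs run during call $s$, including those of its descendants, form an interval $I_s$ that starts at $s$ and has length $2^{j_s+1}-1$.

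**Lemma B.1.** *The warm-up has $O(\log\log N)$ epochs, and the sum of $R_s^2$ over them is at most $75$. Every later epoch satisfies $R_s^2\le1089\cdot2^{-j_s}P_s$. Moreover, $R_s^2\lesssim P_s$ for all $s$, and $\sum_s(P_s+Q_s+R_s)\lesssim t^3$.*

*Proof.* In the warm-up, $R_s^2=P_s=A$. Each epoch replaces $A<15$ by at least $\max\{\sqrt A,\frac54A\}$. The first bound gives $A\ge\frac14$ after $O(\log\log N)$ epochs, and the second then ends the loop in $O(1)$ further epochs. The second bound also shows that the values of $A$ used sum to at most $75$.

In Bisect, we always have $8\le\phi\le11$, because $15\sum_{j\ge1}8^{-j}<3$. At level $j$ of stage $i$, we have $a=3\cdot2^{i+j}$ and $4^i\le A_+\le4^{i+1}$. Hence
$$R_s\le33\cdot2^i4^{-j},\qquad P_s\ge4^i8^{-j},\qquad P_s+Q_s+R_s\le48\cdot4^i .$$
Stage $i$ has fewer than $2^{i+1}$ epochs. All claims follow. ∎

This proves the bound on the number of epochs in Theorem 4.1. It also gives $\mathcal E\lesssim Nt^3\delta_f$.

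### B.2 Basic Inequality

**Lemma B.2.** *For every realization,*
$$\sum_k\omega_k\big[\langle G_k,v_k-x^*\rangle+\psi(v_k)-\psi(x^*)\big]\le3M_KD^2-\mathcal D .$$

*Proof.* Put $\pi_0=2\|x_0-x^*\|^2$. If $k$ is the $i$-th step of epoch $s$, put
$$\pi_k=\|v_k-x^*\|^2+\frac{N-i}N\|\tilde v_s-x^*\|^2+\frac1N\sum_{l\in s,\ l\le k}\|v_l-x^*\|^2\in[0,2D^2].$$
Then
$$\|v_{k-1}-x^*\|^2+\tfrac1N\|\tilde v_s-x^*\|^2-(1+\tfrac1N)\|v_k-x^*\|^2\le\pi_{k-1}-\pi_k .$$
This is an identity for $i>1$ and for $k=1$, and it follows from Jensen's inequality otherwise.

The function minimized in Line 3 is $M_{k-1}(1+\frac1N)$-strongly convex. Therefore
$$\begin{aligned}&\langle\omega_kG_k^-+e_{k-1},v_k-x^*\rangle+\omega_k[\psi(v_k)-\psi(x^*)]\\&\qquad\le\frac{M_{k-1}}2\Big[\pi_{k-1}-\pi_k-\|v_k-v_{k-1}\|^2-\frac1N\|v_k-\tilde v_s\|^2\Big].\end{aligned}$$
We have $\omega_kG_k=(\omega_kG_k^-+e_{k-1})+(e_k-e_{k-1})$. Since $e_0=0$,
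$$\sum_k\langle e_k-e_{k-1},v_k-x^*\rangle=\langle e_K,v_K-x^*\rangle-\sum_{k\ge2}\langle e_{k-1},v_k-v_{k-1}\rangle .$$
We sum over $k$ and bound the resulting terms.

- Since $M_k$ is nondecreasing, $\sum_k\frac12M_{k-1}(\pi_{k-1}-\pi_k)\le M_KD^2$.
- Since $\|e_K\|\le M_KD$, we have $\langle e_K,v_K-x^*\rangle\le M_KD^2$.
- For $k\ge2$, with $0/0$ read as $0$,
$$-\langle e_{k-1},v_k-v_{k-1}\rangle-\tfrac{M_{k-1}}2\|v_k-v_{k-1}\|^2\le\frac{\|e_{k-1}\|^2}{2M_{k-1}}\le(M_{k-1}-M_{k-2})D^2 .$$
These terms sum to at most $M_KD^2$.
- The terms containing $\|v_k-\tilde v_s\|^2$ sum to at most $-\mathcal D$. ∎

The constants in Algorithm 3.2 are chosen so that weight is conserved. For a function $h$ and an epoch $s$ with base point $x$, let
$$\Gamma_s(h):=(P_s+Q_s+R_s)\,h(y_{sN})-P_sh(z_s)-Q_sh(x).$$

**Lemma B.3.** *Let the call $s=\operatorname{Bisect}(j,x,z,A,A_+,\phi)$ return $x_+$, and let $\alpha=8^{-j}$. For every convex $h$ on $\operatorname{dom}\psi$,*
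$$(\phi+\alpha)A_+h(x_+)\le\phi A\,h(x)+\alpha A_+h(z)+\sum_{i\in I_s}\Gamma_i(h),$$
*with equality if $h$ is affine. In particular,*
$$\sum_{i\in I_s}R_i=\phi(A_+-A),\qquad(\phi+\alpha)A_+x_+=\phi Ax+\alpha A_+z+\sum_{i\in I_s}R_i\tilde v_{i+1}.\tag{B.2}$$

*Proof.* For $j=0$, this is the definition of $\Gamma_s$. For $j\ge1$, let $s',s''$ be the children. The definition of $\Gamma_s$, the convexity of $h$ and the induction hypothesis give
$$\begin{aligned}12\alpha A_+h(y)&=\alpha A_+h(z)+11\alpha A\,h(x)+\Gamma_s(h),\\8\alpha A'h(z')&\le4\alpha A\,h(x)+4\alpha A_+h(y),\\(\phi-7\alpha)A'h(x')&\le(\phi-15\alpha)A\,h(x)+8\alpha A'h(z')+\textstyle\sum_{i\in I_{s'}}\Gamma_i(h),\\(\phi+\alpha)A_+h(x_+)&\le(\phi-7\alpha)A'h(x')+8\alpha A_+h(y)+\textstyle\sum_{i\in I_{s''}}\Gamma_i(h).\end{aligned}$$
Add the four lines. For (B.2), take $h$ constant and then linear, and use (B.1). ∎

**Lemma B.4.** *We have*
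$$44t^2\,\mathbb E\Delta(\hat x_J)+\mathbb E[\mathcal B+\mathcal D]\le3D^2\,\mathbb EM_K+\frac{L_fD^2}{2N^2}+\delta_f+\mathcal E,$$
*and all these expectations are finite.*

*Proof.* Both $\beta$ and $\operatorname{Var}$ are bounded on $\operatorname{dom}\psi$. Together with Lemma A.1, this gives $\mathbb EM_K^2<\infty$, and hence finiteness.

The function $\ell_k(u):=F(u)-\beta(y_k,u)$ is $\psi$ plus an affine function, so it is convex. It satisfies $\ell_k\le F$ and $F(y_k)\le\ell_k(y_k)+\delta_f$. Put
$$\Xi_k:=\ell_k(v_k)-\ell_k(x^*)=\langle\bar g(y_k),v_k-x^*\rangle+\psi(v_k)-\psi(x^*),$$
so that $\ell_k(v_k)\le F^*+\Xi_k$. Apply Jensen's inequality for $\ell_k$ to Line 4 of epoch $s$, whose base point is $x$:
$$\begin{aligned}B_k[\Delta(y_k)-\delta_f]\le{}&B_k^-[\Delta(y_k^-)-\beta(y_k,y_k^-)]\\&+\frac{P_s}{2N}[\Delta(z_s)-\beta(y_k,z_s)]+\frac{Q_s}N\Delta(x)+\omega_k\Xi_k .\end{aligned}$$
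Sum over $k\in s$ and then over $s$, using $P_s/2\le B_k^-\le B_k\le P_s+Q_s+R_s$. This yields
$$\sum_s\Gamma_s(\Delta)\le\sum_k\omega_k\Xi_k-\mathcal B+\mathcal E.\tag{B.3}$$

Let $x^{\rm in}$ be the point $x$ from Line 1 of Algorithm 3.3. It minimizes $F-\beta(x_0,\cdot)$, so $\Delta(x^{\rm in})\le\frac12L_fD^2+\delta_f$.

Over the warm-up, the terms $\Gamma_s(\Delta)$ telescope from weight $N^{-2}$ to a weight of at least $15$. In Lemma B.3, stage $i$ takes its input with weight $11\cdot4^i+4\cdot2^{-i}$, which equals $15$ for $i=0$. It returns its output with weight $11\cdot4^{i+1}+4\cdot2^{-i}$, which is at least the input weight of the next stage. Since $\Delta\ge0$, we obtain
$$44t^2\Delta(\hat x_J)\le N^{-2}\Delta(x^{\rm in})+\sum_s\Gamma_s(\Delta).\tag{B.4}$$

Finally, $v_k$ and $y_k$ are determined before the sample of step $k$ is drawn. Hence $\bar g(y_k)$ may be replaced by $G_k$ in $\mathbb E\,\Xi_k$. Combine (B.3), (B.4) and Lemma B.2. ∎

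### B.3 Distance to the Snapshots

The following deterministic estimate is the purpose of the tree. Let
$$r_s:=R_s\max_{k\in s}\|y_k-z_s\|.$$

**Lemma B.5.** *For every realization and every epoch $p$,*
$$r_p\lesssim D,\qquad\sum_{s\ge p}r_s^2\lesssim D^2+\sum_{s>p}\eta_s^2 .$$

*Proof.* By Lemma B.1, the warm-up epochs contribute at most $75D^2$ in total. From now on, we consider only calls of Bisect. For a call $s$ with arguments $(j,x,z,A,A_+,\phi)$, define
$$w_s:=\frac{A_+z-Ax}{a},\qquad\chi_s:=\|w_s-\tilde v_s\|.$$
Thus $w_s$ is the value of $v$ that the snapshot anticipates, and $\chi_s$ is the error of this forecast.

*Step 1: reduction to the forecast error.* Since $Q_s/R_s=A/a$, we have $Q_s(x-z)+R_s(v_k-z)=R_s(v_k-w_s)$. Line 4 of the epoch then gives
$$B_k(y_k-z)=\frac{R_s}N\sum_{l\in s,\ l\le k}(v_l-w_s).$$
Using $B_k\ge P_s/2$ and Lemma B.1, we get
$$r_s\le\frac{2R_s^2}{P_s}(\eta_s+\chi_s)\lesssim2^{-j_s}(\eta_s+\chi_s).\tag{B.5}$$

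*Step 2: from a parent to its children.* Let $C_s$ be the convex hull of $\tilde v_s$ and the points $\tilde v_{i+1}$ with $i\in I_s$. Let $\rho_s$ be its diameter. Since $\|\tilde v_{i+1}-\tilde v_i\|\le\eta_i$,
$$\rho_s\le D,\qquad\rho_s^2\le2^{j_s+1}\sum_{i\in I_s}\eta_i^2.\tag{B.6}$$

Let $j\ge1$, and let $s',s''$ be the children of $s$. By (B.1),
$$A_+y=Ax+aw',\qquad\text{where }w':=\tfrac1{12}w_s+\tfrac{11}{12}\tilde v_{s+1}.$$
Hence $A'z'=Ax+\frac a2w'$, which means that $w_{s'}=w'$. Applying (B.2) to $s'$ gives
$$A'x'=Ax+\tfrac a2\big[\theta w'+(1-\theta)\hat v\big]$$
for some $\theta\in[0,1]$ and $\hat v\in C_s$. Consequently,
$$w_{s''}=\frac{A_+y-A'x'}{a/2}=(2-\theta)w'-(1-\theta)\hat v .$$
The point $w'$ is within $\frac1{12}\chi_s+\rho_s$ of every point of $C_s$, and $\tilde v_{s'},\tilde v_{s''}\in C_s$. So each child $c$ satisfies
$$\chi_c\le\tfrac16\chi_s+3\rho_s,\qquad\text{and hence}\qquad\chi_c^2\le\tfrac16\chi_s^2+11\rho_s^2,\tag{B.7}$$
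by convexity of the square.

At the root of a stage, $w_s=x$, so $\chi_s\le D$. By induction, $\chi_s\le4D$ for every call. Together with (B.5), this proves $r_p\lesssim D$.

*Step 3: summation.* Let $\gamma=\frac25$ and $S=\sum_{s>p}\gamma^{j_s}\chi_s^2$. Say that a call $s>p$ is *exceptional* if it is a root or if its parent has index at most $p$. In the second case, the interval of the parent contains $p$, so there is at most one such parent at each level. There is also at most one root at each level. Hence each level has at most three exceptional calls, and together they contribute at most $48D^2/(1-\gamma)=80D^2$ to $S$.

Applying (B.7) to the remaining calls, we get
$$S\le80D^2+\sum_{s>p}2\gamma^{j_s-1}\big(\tfrac16\chi_s^2+11\rho_s^2\big)=80D^2+\tfrac56S+55\sum_{s>p}\gamma^{j_s}\rho_s^2 .$$
Calls of the same level have disjoint intervals. Therefore (B.6) gives
$$\sum_{s>p}\gamma^{j_s}\rho_s^2\le2\sum_{j\ge0}(2\gamma)^j\sum_{i>p}\eta_i^2=10\sum_{i>p}\eta_i^2 .$$
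Thus $S\lesssim D^2+\sum_{i>p}\eta_i^2$. By (B.5), $r_s^2\lesssim\eta_s^2+\gamma^{j_s}\chi_s^2$, which completes the proof. ∎

### B.4 Growth of the AdaGrad Coefficient

For $k\in s$, let
$$V_k:=\operatorname{Var}(y_k,z_s),\qquad U_k:=\min\{V_k,\ \Lambda^2\|y_k-z_s\|^2\}.$$
Both are determined before the sample of step $k$ is drawn. By Assumption 2.3,
$$V_k\le2L_g\beta(y_k,z_s)+\sigma^2+U_k.\tag{B.8}$$

**Lemma B.6.** *Let $\mu:=\Lambda\sqrt{N+\kappa}/N$. Then $\mathbb E\sum_k\omega_k^2U_k\lesssim\mu^2D^2+\mu\,\mathbb E\mathcal D$.*

*Proof.* We may assume $\Lambda>0$. Put $\bar M=\Lambda/\sqrt N\le\mu$. For $k\in s$, we have $\omega_k^2U_k\le\Lambda^2r_s^2/N^2$. Call step $k$ *early* if $M_{k-1}<\bar M$, and *late* otherwise. All early steps precede all late steps.

*Late steps.* If there are any, let $p$ be the epoch containing the first one. Then $M_{(s-1)N}\ge\bar M$ for all $s>p$. By Lemma B.5,
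$$\sum_{k\text{ late}}\omega_k^2U_k\le\bar M^2\sum_{s\ge p}r_s^2\lesssim\bar M^2D^2+\bar M\mathcal D .$$

*Early steps.* In case (b), there are none. In case (a), write $e_k=\omega_k(c_k+\zeta_k)$, where $c_k=\bar g(y_k)-G_k^-$ and $\zeta_k=G_k-\bar g(y_k)$. The vector $c_k$ and the event that $k$ is early are determined before the sample is drawn. Applying Lemma A.2 conditionally, we obtain
$$\mathbb E\sum_{k\text{ early}}\omega_k^2U_k\le4\,\mathbb E\sum_{k\text{ early}}\min\{\|e_k\|^2,\ 2\kappa\,\omega_k^2U_k\}.$$
Let $\tau$ be the last early step. The terms with $k<\tau$ sum to at most $M_{\tau-1}^2D^2\le\bar M^2D^2$. By the first claim of Lemma B.5, the term with $k=\tau$ is $\lesssim\kappa\Lambda^2D^2/N^2$. The total is $\lesssim\mu^2D^2$. ∎

*Proof of Theorem 4.1.* Decompose
$$G_k-G_k^-=[\bar g(y_k)-\bar g(y_k^-)]+[G_k-\bar g(y_k)]-[G_k^--\bar g(y_k^-)].$$
The last bracket vanishes at the first step of an epoch. At every other step, it is the noise of the previous step, which has the same weight $\omega$. By Lemma A.1,
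$$D^2\,\mathbb E[M_K^2-M_0^2]=\mathbb E\sum_k\|e_k\|^2\le6\,\mathbb E\sum_k\omega_k^2\big\{L_f[\beta(y_k,y_k^-)+\delta_f]+V_k\big\}.$$
By Lemma B.1, $\omega_k^2\lesssim P_s/N^2$ for $k\in s$, and $\sum_k\omega_k^2\lesssim t^3/N$. Using (B.8) and Lemma B.6, the right-hand side is therefore
$$\lesssim\frac{L_f}{N^2}(\mathbb E\mathcal B+\mathcal E)+\frac{L_g}N\,\mathbb E\mathcal B+\frac{\sigma^2t^3}N+\mu^2D^2+\mu\,\mathbb E\mathcal D .$$
Put $\lambda=M_0+L_f/N^2+L_g/N+\mu$ and $Y=\mathbb E[\mathcal B+\mathcal D]$. We have shown that
$$(D^2\,\mathbb EM_K)^2\lesssim\lambda^2D^4+\lambda D^2(Y+\mathcal E)+\frac{\sigma^2D^2t^3}N .$$
Take square roots and apply Young's inequality to the middle term. For an absolute constant $C$,
$$3D^2\,\mathbb EM_K\le Y+\mathcal E+C\Big(\lambda D^2+\frac{\sigma Dt^{3/2}}{\sqrt N}\Big).$$
Substitute this into Lemma B.4 and cancel $Y$. Dividing by $44t^2$ and using $\mathcal E\lesssim Nt^3\delta_f$ proves the theorem. ∎

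## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

Write $\bar t=t_W(\epsilon)$. The concave function $W$ has a supporting affine majorant at the interior point $(\epsilon/\bar t,D^2/\bar t^3)$. Since $W\ge0$ on the whole quadrant, its coefficients are nonnegative. We may thus write it as $2L_g\beta+\Lambda^2q+\sigma^2$, which gives Assumption 2.3.

At the supporting point, each of the three terms is at most $n\bar t\epsilon^2/D^2$. Hence
$$\frac{L_gD^2}n\le\bar t^{\,2}\epsilon,\qquad\frac{\Lambda D^2}{\sqrt n}\le\bar t^{\,2}\epsilon,\qquad\frac{\sigma D}{\sqrt n}\le\sqrt{\bar t}\,\epsilon .$$
For $t=2^J\ge\bar t$, Theorem 4.1 now gives
$$\mathbb E\Delta(\hat x_J)\lesssim\frac{L_fD^2}{(nt)^2}+nt\,\delta_f+\epsilon\sqrt{\bar t/t}.$$

In the smooth case, $\delta_f=0$. In the Hölder case, use (2.2) with $\delta_f=H_fD^{1+\nu}(nt)^{-3(1+\nu)/2}$. The first two terms then both equal $H_fD^{1+\nu}(nt)^{-(1+3\nu)/2}$. In either case, the error is at most $\epsilon$ for some $t\lesssim\bar t+k_f(\epsilon)/n$. Each epoch costs $2n$. ∎

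### C.2 Proof of Theorem 5.3

We use the standard smoothed maximum of random linear functions [8, 9], with an oracle that is only rarely informative, as in [4, 17]. The additional observation is that this single family fits under every $W$.

*The function.* For an integer $m\ge1$, set
$$\gamma=\frac D{4m^{3/2}},\qquad G=\frac{16\epsilon\sqrt m}D,\qquad L=\frac{8G}\gamma=\frac{512\,\epsilon m^2}{D^2}.$$
Split $\mathbb R^{md_0}$ into $m$ blocks of dimension $d_0$. Let $u_1,\dots,u_m$ be independent, with $u_j$ uniform on the unit sphere of block $j$. Define
$$h_i(x)=G\max_{j\le i}\big[\langle u_j,x\rangle-(j-1)\gamma\big],\qquad f^{(i)}(x)=\min_w\Big\{h_i(w)+\frac L2\|w-x\|^2\Big\}.$$
We minimize $f=f^{(m)}$ over $\|x\|\le D/2$. This function is convex, $L$-smooth and $G$-Lipschitz, and $h_m-G\gamma/16\le f\le h_m$. We need two further properties.

(i) *If $|\langle u_m,x\rangle|\le\gamma/4$, then $f(x)-F^*\ge4\epsilon$.* Indeed, in this case $f(x)\ge-Gm\gamma$. The feasible point $-\frac D{2\sqrt m}\sum_ju_j$ shows that $F^*\le-2Gm\gamma$. Finally, $Gm\gamma=4\epsilon$.

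(ii) *If $|\langle u_j,x\rangle|\le\gamma/4$ for all $j\ge i$, then $f$ and $f^{(i)}$ have the same value and gradient at $x$.* Indeed, $h_m=h_i$ within distance $\gamma/4$ of $x$. The minimizer defining $f^{(i)}(x)$ lies within $G/L=\gamma/8$ of $x$. It is thus a local, and hence global, minimizer in the definition of $f(x)$.

Now consider a deterministic procedure that evaluates $(f,\nabla f)$ at fewer than $m$ feasible points and outputs a feasible point. Simulate it, answering its $i$-th evaluation with $f^{(i)}$. In the simulation, the $i$-th point is independent of $u_i,\dots,u_m$, and the output is independent of $u_m$.

By Chebyshev's inequality, each of the at most $m^2$ corresponding inner products exceeds $\gamma/4$ in absolute value with probability at most $4D^2/(d_0\gamma^2)$. For large $d_0$, with probability at least $\frac34$ none of them does. On this event, the simulation equals the true run by (ii), and the error is at least $4\epsilon$ by (i).

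*The term $k_f(\epsilon)$.* Take $g(x,\xi)=\nabla f(x)$ and $m=\lfloor k_f(\epsilon)/23\rfloor$. Then $L\le L_f$ and $\operatorname{Var}=0$. If $K<m/2$, the method evaluates fewer than $m$ points. Conditioning on its randomness, we see that its expected error is at least $3\epsilon$ on average over the $u_j$, and hence for some choice of them. So $K\ge m/2\gtrsim k_f(\epsilon)$.

*The term $nt_\epsilon$.* Let $t=\lceil t_\epsilon\rceil-1$ and $m=\lfloor t/1024\rfloor\ge1$. Since $t\le k_f(\epsilon)$, we have $L\le L_f$. Let $\xi$ be uniform on $\{1,\dots,n\}$, and let
$$g(x,\xi)=n\nabla f(x)\,\mathbf 1\{\xi=1\}.$$
Put $\beta_0=\epsilon/t$, $q_0=D^2/t^3$ and $W_0=nt\epsilon^2/D^2$. The choice of $m$ ensures that
$$4nG^2\le W_0,\qquad2nL\le W_0/\beta_0,\qquad nL^2\le W_0/q_0 .$$
Fix $x,y$, and write $\beta=\beta(x,y)$, $q=\|x-y\|^2$ and $\theta=\min\{1,\beta/\beta_0,q/q_0\}$. Then
$$\operatorname{Var}(x,y)\le n\|\nabla f(x)-\nabla f(y)\|^2\le n\min\{4G^2,\,2L\beta,\,L^2q\}\le\theta W_0 .$$
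Since $t<t_W(\epsilon)$, we have $W_0<W(\beta_0,q_0)$. Concavity and monotonicity then give
$$\theta W_0\le W(\theta\beta_0,\theta q_0)\le W(\beta,q).$$
So Assumption 5.1 holds.

Suppose that $K\le nm/12$. Let $X$ be the number of ones among the first $\lfloor K\rfloor$ samples. The method receives information about $f$ at no more than $K/n+2X$ points. By Markov's inequality, this number is less than $m$ with probability at least $\frac34$.

Condition on the samples and on the randomness of the method, which are independent of the $u_j$. The expected error is then at least $\frac34\cdot\frac34\cdot4\epsilon>\epsilon$ on average over the $u_j$, and hence for some choice of them. This contradiction shows that $K>nm/12\gtrsim nt_\epsilon$. ∎
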